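# Superlinear convergence of Gutmann's method for global optimization with cubic splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutmann's method minimizes an expensive function by combining radial basis function interpolation with a sequence of target values. We study its speed for the cubic $\phi(r)=r^3$, assuming exact function values. We give one explicit sequence of margins between the target and the minimum of the interpolant, which does not depend on the objective function, the domain or the dimension $d$. With these margins the method converges for every continuous function. If the function has $\max\{3,\lceil (d+3)/2\rceil\}$ continuous derivatives, and its global minimizers are interior and nondegenerate, then the error after $n$ evaluations is at most $e^{-cn^2}$ for large $n$, where $c>0$ depends on the problem. No local solver or trust region is added, and the utility function need only be maximized to within a constant factor. The same rate holds for the P-algorithm with the Matérn covariance of smoothness $3/2$, when it uses these targets.

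## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be compact and let $f:\mathcal D\to\mathbb R$ be continuous. We are concerned with the problem

$$\text{(GOP)}\qquad \text{minimize } f(x),\quad x\in\mathcal D,$$

when only function values are available and each of them is costly. A method is then judged by its error after $n$ evaluations,

$$E_n:=\min_{1\le i\le n}f(x_i)-\min_{\mathcal D}f .$$

Gutmann [8], following an idea of Jones, selects a target value below the minimum of the current interpolant. He then evaluates $f$ where this target can be interpolated with the least increase in "bumpiness". He proves convergence for linear, thin plate and cubic splines, but gives no rate. He also asks which basis function should be used, how the targets should be chosen, and how accurately the auxiliary problem has to be solved. Slow convergence in experiments later led to modifications of the method, see Regis and Shoemaker [13].

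Rates are known for related methods. Calvin and Žilinskas [4] analyse one-dimensional P-algorithms, and Calvin [3] surveys later work of this kind. Bull [2] obtains algebraic rates for expected improvement, uniformly on balls of the native space. Near a nondegenerate minimizer much more is possible. The partition methods of Munos [12] achieve $e^{-cn}$ if the local behaviour of $f$ is known, and $e^{-c\sqrt n}$ otherwise. De Freitas, Smola and Zoghi [5] obtain $\exp(-cn/(\log n)^{d/4})$ for a Gaussian process method that discards parts of the domain. Their kernel must be four times differentiable, which excludes the kernels studied here. None of these rates is better than geometric.

For the cubic there is an obstacle even to a geometric rate. On a ball of radius $t$ about a nondegenerate minimizer, $f$ varies by about $t^2$, while the usual error bound for nodes at spacing $t$ is of order $t^{3/2}$. Moreover, the interpolant does not reproduce quadratics.

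Nevertheless, we prove that suitable targets give $E_n\le e^{-cn^2}$ for smooth $f$ with interior nondegenerate global minimizers. The reason is a new error estimate. If the nodes are graded towards a point down to the scale $r$, then the error there is $O(rt^2)$ whenever the local resolution is $t$. This holds however small $t$ is, and wherever the other nodes lie. The method produces such a grading with $r=2^{-N}$ in $O(N)$ evaluations. After that, a bounded number of evaluations gains a number of correct digits proportional to $N$, and this gain can be repeated.

Two ideas in the proof have earlier sources. One is to test the energy against a weight like $1/\|x\|$, as Mayboroda and Maz'ya [11] do for the polyharmonic Dirichlet problem in arbitrary domains. We derive an inequality of this kind directly from the kernel. The other is the decay of energy across annuli, which Hangelbroek, Narcowich and Ward [9] use for Lagrange functions on quasi-uniform nodes. Improved error bounds for smooth data are also the subject of Schaback [15], but these are expressed in terms of a global fill distance.

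Section 2 collects the properties of cubic interpolation that we need, and Section 3 defines the targets. The results are stated in Subsection 4.1 and proved in Subsections 4.2 and 4.3. Section 5 treats the P-algorithm, and Section 6 returns to Gutmann's questions.

## 2 Interpolation by cubic splines and a measure of resolution

We write $\|\cdot\|$ for the Euclidean norm, $B(z,R)$ for a closed ball, and $B(R)$ for $B(0,R)$. The letters $c$ and $C$ denote positive constants whose values may change. Put

$$\ell:=(d+3)/2,\qquad \nu:=\max\{3,\lceil \ell\rceil\}.$$

For $d\ge2$, $\nu$ is the order of smoothness assumed for the cubic in [8, Corollary 11].

A cubic spline is a function

$$s(x)=\sum_i\lambda_i\|x-x_i\|^3+p(x),\qquad p\in\Pi_1,\qquad \sum_i\lambda_iq(x_i)=0\quad\forall q\in\Pi_1, \tag{2.1}$$

where $\Pi_m$ is the space of polynomials of degree at most $m$. Let $\mathcal N$ be the native space, with semi-inner product $\langle\cdot,\cdot\rangle$ and semi-norm $|\cdot|_{\mathcal N}$. We use the following standard facts (Duchon [6], Madych and Nelson [10], Wendland [16, Chapter 10]).

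* The null space of the semi-norm is $\Pi_1$, and $\mathcal N/\Pi_1$ is a Hilbert space. For $s$ as in (2.1) and $u\in\mathcal N$, we have $\langle s,u\rangle=\sum_i\lambda_iu(x_i)$.
* The inclusions $H^\ell(\mathbb R^d)\subset\mathcal N\subset H^\ell_{\rm loc}(\mathbb R^d)\subset C^1(\mathbb R^d)$ hold, and $C_c^\infty$ is dense in $\mathcal N/\Pi_1$. On $H^\ell$, $\langle u,v\rangle=c_d\int\|\xi\|^{2\ell}\hat u\,\overline{\hat v}\,d\xi$.
* The semi-norm is translation invariant, and $|u(R\,\cdot)|_{\mathcal N}=R^{3/2}|u|_{\mathcal N}$.

The space $\mathcal N_0:=\{u\in\mathcal N:u(0)=0,\ \nabla u(0)=0\}$ is a Hilbert space. Its reproducing kernel is obtained by subtracting from $\|x-y\|^3$ its linear Taylor polynomial at the origin, in each variable in turn:

$$K(x,y)=\|x-y\|^3-\|x\|^3-\|y\|^3+3(\|x\|+\|y\|)\,x^Ty. \tag{2.2}$$

Since $K(x,x)=4\|x\|^3$, translation gives

$$|u(x)-u(z)-\nabla u(z)^T(x-z)|\le2\|x-z\|^{3/2}|u|_{\mathcal N},\qquad u\in\mathcal N. \tag{2.3}$$

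Fix a smooth function $\zeta$ with values in $[0,1]$ that is $0$ on $B(1)$ and $1$ outside $B(2)$, and put $\zeta_R:=\zeta(\cdot/R)$. For fixed $\omega\in C_c^\infty$, the closed graph theorem and scaling show that

$$\|\omega u\|_{H^\ell}\le C|u|_{\mathcal N},\qquad |\omega(\cdot/R)u|_{\mathcal N}+|\zeta_Ru|_{\mathcal N}\le C|u|_{\mathcal N},\qquad u\in\mathcal N_0,\ R>0. \tag{2.4}$$

Let $L$ be the multiple of $(-\Delta)^\ell$ for which $\langle u,v\rangle=\int u\,Lv$ on $C_c^\infty$. Outside the support of $v$, the function $Lv$ is the convolution of $v$ with a multiple, possibly zero, of $\|x\|^{-2d-3}$. Also, $Lv$ annihilates $\Pi_1$. By density and (2.3), the identity therefore holds for all $u\in\mathcal N$ and $v\in C_c^\infty$. After mollifying $v$, we deduce

$$|\langle u,v\rangle|\le CR^{-d-3/2}|u|_{\mathcal N}\int|v|, \tag{2.5}$$

whenever $u\in\mathcal N$ vanishes on $B(2R)$ and $v\in H^\ell$ is supported in $B(R)$.

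A *node set* is a finite set $X$ that contains $d+1$ affinely independent points. Let $s_Xf$ be the spline (2.1) with centres in $X$ that interpolates $f$ on $X$. Let $\mathcal N_X$ be the Hilbert space of those $u\in\mathcal N$ that vanish on $X$. Taking suprema over its unit ball, we define

$$P(y):=\sup|u(y)|,\qquad \sigma(y):=\sup\|\nabla u(y)\|,\qquad \rho(y):=\max\{P(y)^{2/3},\sigma(y)^2\}.$$

Here $P$ is the power function, and we call the length $\rho(y)$ the *resolution* at $y$. None of these quantities increases when nodes are added.

If $g\in\mathcal N_X$ represents evaluation at $y$, then $|g|_{\mathcal N}^2=g(y)=P(y)^2$. Because $s_Xf$ is orthogonal to $\mathcal N_X$, every $f\in\mathcal N$ satisfies

$$f(y)-s_Xf(y)=\langle f,g\rangle,\qquad |f(y)-s_Xf(y)|\le|f|_{\mathcal N}P(y). \tag{2.6}$$

**Lemma 1** *The following statements hold for every node set, with constants that depend only on $d$.*

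1. *If $P\le At^{3/2}$ on $B(z,t)$, then $\rho(z)\le(2A+2)^2t$.*
2. $\rho(x)\le C(\rho(z)+\|x-z\|)$.
3. *The distance $\Delta$ from $x$ to $X$ satisfies $c\Delta^{3/2}\le P(x)\le C\rho(x)^{1/2}\Delta$. In particular, $\Delta\le C\rho(x)$.*

**Proof:** Under the hypothesis of part 1, inequality (2.3) gives $t\sigma(z)\le(2A+2)t^{3/2}$, and the assertion follows. For part 2 put $t=\rho(z)+\|x-z\|$. Then (2.3) gives $P\le Ct^{3/2}$ on $B(x,t)$, so part 1 applies.

A scaled bump function supported in $B(x,\Delta)$ gives the lower bound in part 3, and hence $\Delta\le C\rho(x)$. Applying (2.3) to $x$ and a nearest node, we find $P(x)\le\sigma(x)\Delta+2\Delta^{3/2}$, which yields the upper bound. □

## 3 The method and its target values

Let $s_n$ and $P_n$ be the interpolant and the power function for the nodes $x_1,\dots,x_n$. The coefficient $\mu_n(y)$ in [8] is the least squared semi-norm of a function that is $0$ at the nodes and $1$ at $y$. Thus $\mu_n=P_n^{-2}$, and Gutmann's rule of minimizing $\mu_n(y)[s_n(y)-f_n^*]^2$ is the case $\tau=1$ of the following algorithm. We assume throughout that $\mathcal D$ has interior points.

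**Algorithm 2**

**Initial step:** *Fix $\tau\in(0,1]$, and evaluate $f$ on a node set $\{x_1,\dots,x_{n_0}\}\subset\mathcal D$.*

**Iteration step:** *Given a margin $\varepsilon_n\in(0,\infty]$, put $f_n^*=\min_{\mathcal D}s_n-\varepsilon_n$. Let*

$$U_n(y)=\frac{P_n(y)}{s_n(y)-f_n^*}\quad\text{if }\varepsilon_n<\infty,\qquad U_n(y)=P_n(y)\quad\text{if }\varepsilon_n=\infty.$$

*Evaluate $f$ at any $x_{n+1}\in\mathcal D$ that satisfies $U_n(x_{n+1})\ge\tau\max_{\mathcal D}U_n$.*

Infinite margins give a global search. Specifically, after any $N\ge2$ steps with infinite margin,

$$\max_{\mathcal D}P_n\le CN^{-1/d}, \tag{3.1}$$

where $C$ depends only on $\mathcal D$, $\tau$ and the initial points. Indeed, two of the $N$ new points are within $CN^{-1/d}$ of each other, and $\rho$ is bounded on $\mathcal D$ from the start. By Lemma 1, the power function at the later of the two points was at most $CN^{-1/d}$ when that point was chosen.

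As in [8, Section 6], our margins run through cycles that lead from global to local search.

**Definition 3** *For positive integers $N$ and $J$, the cycle $\mathcal C(N,J)$ consists of $3NJ$ steps. It takes the following $3N$ margins in order, and uses each of them $J$ times:*

$$\underbrace{\infty,\dots,\infty}_{N};\qquad 4^{-i},\quad i=0,\dots,N-1;\qquad 4^{-N}2^{-iN/2},\quad i=1,\dots,N.$$

*The universal schedule consists of the rounds $k=0,1,2,\dots$, where round $k$ performs the cycles $\mathcal C(4^{k-i},2^i)$, $i=0,\dots,k$.*

## 4 The rate of convergence

### 4.1 Convergence results

The rates require the following assumption.

**(A)** *The function $f$ is $\nu$ times continuously differentiable on a neighbourhood of $\mathcal D$. Every global minimizer of $f$ on $\mathcal D$ is an interior point at which the Hessian is positive definite.*

Under (A) there are finitely many global minimizers. No condition is placed on the other critical points.

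**Theorem 4** *Let (A) hold. There exist $J_0$ and $N_0$, depending only on $f$, $\mathcal D$, $\tau$ and the initial points, with the following property. If Algorithm 2 performs a cycle $\mathcal C(N,J)$ with $N\ge N_0$ and $J\ge J_0$, after any preceding steps, then at the end of this cycle*

$$E_n\le2^{-N^2/2},$$

*and every global minimizer is within $2^{-N^2/4}$ of a point at which $f$ has been evaluated.*

The universal schedule makes it unnecessary to know $J_0$ and $N_0$.

**Theorem 5** *Let Algorithm 2 use the universal schedule. Then $E_n\to0$ for every continuous $f$. If (A) holds, there is $c>0$ such that*

$$E_n\le e^{-cn^2}\qquad\text{for all sufficiently large }n.$$

**Proof:** By (3.1) and Lemma 1 the points are dense in $\mathcal D$, which proves the first assertion.

Round $k$ has fewer than $6\cdot4^k$ steps, so rounds $0,\dots,k$ have fewer than $8\cdot4^k$ together. Fix $J=2^i\ge J_0$, and choose $k$ with $8\cdot4^k\le n-n_0<32\cdot4^k$. For large $n$, the algorithm has completed the cycle $\mathcal C(N,J)$ with $N=4^k/J^2\ge(n-n_0)/(32J^2)$. Now apply Theorem 4. □

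Theorem 4 rests on an estimate for interpolation. For a function $f$ with compact support, we put

$$\|f\|_*:=\sum_{j=3}^{\nu}\ \sup_{z,R}\ R^{\,j-3-d/2}\|D^jf\|_{L^2(B(z,R))},$$

where $D^jf$ is the array of weak derivatives of order $j$. The term $j=3$ is equivalent to $\|D^3f\|_\infty$. Since $j-3<d/2$ in every term, the norm is finite for $f\in C_c^\nu$. Its greater generality is needed only in Section 5.

**Theorem 6** *There is $\eta\in(0,1]$, depending only on $d$, with the following property. Let $X$ be a node set, let $y\in\mathbb R^d$ and $0<r\le r_0\le1$, and assume that*

$$P(x)\le\eta\|x-y\|^{3/2}\qquad\text{for } r\le\|x-y\|\le r_0. \tag{4.1}$$

*Then every $f$ that is supported in a ball of radius $R_0$ and has $\|f\|_*<\infty$ satisfies*

$$|f(y)-s_Xf(y)|\le C\|f\|_*\;r\,\rho(y)^2, \tag{4.2}$$

*where $C$ depends only on $d$, $r_0$ and $R_0$.*

No separation of the nodes is assumed, and $\rho(y)$ may be arbitrarily small in comparison with $r$.

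### 4.2 Proof of Theorem 6

By (2.6), we have to estimate the representer $g$ at all distances from $y$. The first lemma will do this for arbitrary nodes. Put

$$\psi_R(x):=\frac{\|x\|}{R+\|x\|},\qquad R>0.$$

**Lemma 7** *If $u\in\mathcal N$ and $u(0)=0$, then $\psi_Ru\in\mathcal N_0$ and*

$$|\psi_Ru|_{\mathcal N}^2\le\langle u,\psi_Ru\rangle+\frac{\|\nabla u(0)\|^2}{6R}. \tag{4.3}$$

**Proof:** For $x,y\ne0$ write $a=\|x\|$, $b=\|y\|$ and $Q=2(ab+x^Ty)$. Then $Q$ is a positive semidefinite kernel, $Q\ge0$, and $\|x-y\|^2=(a+b)^2-Q$. In the expansion

$$(1-q)^{3/2}=1-\tfrac32q+\sum_{k\ge2}c_kq^k,\qquad0\le q\le1,$$

all $c_k$ are positive and $c_2=3/8$. Substituting $q=Q/(a+b)^2$ and comparing with (2.2), we find

$$(a+b)K(x,y)=\sum_{k\ge2}c_k\frac{Q^k}{(a+b)^{2k-4}}.$$

The kernel $1/(a+b)=\int_0^\infty e^{-ta}e^{-tb}\,dt$ is positive semidefinite. By the Schur product theorem, so is every term of the series. The first term is $\frac32a^2b^2+3ab\,x^Ty+\frac32(x^Ty)^2$. Hence $(a+b)K-3ab\,x^Ty$ is positive semidefinite.

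Let $\theta:=1-2\psi_R$. Since $1-\theta(x)\theta(y)=2R(a+b)/((R+a)(R+b))$, the kernel

$$K(x,y)-\theta(x)\theta(y)K(x,y)-6R\,\psi_R(x)\psi_R(y)\,x^Ty=\frac{2R\,[(a+b)K(x,y)-3ab\,x^Ty]}{(R+a)(R+b)}$$

is positive semidefinite too. It vanishes if $x=0$ or $y=0$. By the sum and inclusion theorems for reproducing kernels (Aronszajn [1]), for all $v\in\mathcal N_0$ and $w\in\mathbb R^d$ the function $\theta v+\psi_R\,w^Tx$ belongs to $\mathcal N_0$, and its squared norm is at most $|v|_{\mathcal N}^2+\|w\|^2/(6R)$.

Write $u=v+p^Tx$ with $p=\nabla u(0)$, and take $w=-2p$. The function just mentioned is then $v-2\psi_Ru$. Thus $\psi_Ru\in\mathcal N_0$, and

$$|u-2\psi_Ru|_{\mathcal N}^2\le|u|_{\mathcal N}^2+4\|p\|^2/(6R).$$

Expanding the left-hand side gives (4.3). □

For $g\in\mathcal N$ and $R>0$ we introduce

$$T(R):=R^{3/2}|\zeta_Rg|_{\mathcal N},\qquad I(R):=R^{-d}\int_{B(2R)}|g|,\qquad V(R):=I(R)+T(R)/C_1,$$

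where $C_1=C_1(d)$ is fixed in the next proof. Since $\zeta_Rg\in\mathcal N_0$ agrees with $g$ outside $B(2R)$, inequalities (2.3) and (2.4) give

$$V(8R)\le CV(R). \tag{4.4}$$

Across a well sampled annulus, $V$ decreases.

**Lemma 8** *There is $\eta_0=\eta_0(d)>0$ with the following property. Let $g\in\mathcal N_X$ satisfy $\langle g,\zeta_Rg\rangle=0$, and let $P(x)\le\eta_0\|x\|^{3/2}$ for $R/4\le\|x\|\le8R$. Then $V(R)\le\frac14V(R/8)$.*

**Proof:** By scaling we may take $R=1$. Write $T'=T(1/8)$ and $I'=I(1/8)$, and let $\eta_0\le1$. The constants below do not depend on $\eta_0$.

On the annulus, $g$ agrees with $\zeta_{1/8}g\in\mathcal N_X$, so $|g|\le C\eta_0T'$ there. Consequently

$$I(1)\le8^{-d}I'+C\eta_0T'. \tag{4.5}$$

The function $w:=(\zeta_{1/4}-\zeta_4)g$ is supported in the annulus. It satisfies $\|w\|_{L^2}\le C\eta_0T'$ and, by (2.4), $\|w\|_{H^\ell}\le CT'$. Interpolation gives $\|w\|_{H^{\ell-1}}\le C\eta_0^{1/\ell}T'$.

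We have $(1-\zeta)g=(1-\zeta_{1/4})g+(1-\zeta)w$ and $\zeta g=\zeta w+\zeta_4g$. Therefore $\langle g,\zeta g\rangle=0$ implies

$$T(1)^2=-\langle(1-\zeta_{1/4})g,\zeta g\rangle-\langle(1-\zeta)w,\zeta_4g\rangle-\langle(1-\zeta)w,\zeta w\rangle.$$

By (2.5) and (2.4), each of the first two terms is at most $CI(1)T(1)$.

For the third term, let $\Lambda$ be the Fourier multiplier with symbol $\|\xi\|^\ell$. Young's inequality and the bound

$$\big|\|\xi\|^\ell-\|\xi'\|^\ell\big|\le C(1+\|\xi-\xi'\|)^\ell(1+\|\xi'\|)^{\ell-1}$$

show that the commutator of $\Lambda$ with $1-\zeta\in C_c^\infty$ is bounded from $H^{\ell-1}$ to $L^2$. The same then holds for $\zeta$. Since $\int\zeta(1-\zeta)|\Lambda w|^2\ge0$, we obtain

$$-\langle(1-\zeta)w,\zeta w\rangle\le C\|w\|_{H^\ell}\|w\|_{H^{\ell-1}}\le C\eta_0^{1/\ell}T'^2.$$

It follows that $T(1)\le C_1I(1)+C\eta_0^{1/(2\ell)}T'$, which defines $C_1$. Together with (4.5), this gives

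$$V(1)\le2\cdot8^{-d}I'+C\eta_0^{1/(2\ell)}T'.$$

The right-hand side is at most $\frac14V(1/8)$ if $\eta_0$ is small enough. □

**Lemma 9** *If $f$ is as in Theorem 6 and $g\in\mathcal N$, then*

$$|\langle f,g\rangle|\le C\|f\|_*\sum_{j\ge0}V(8^{-j}),$$

*where $C$ depends only on $d$ and $R_0$.*

**Proof:** Let $\|f\|_*=1$, and let $q$ be the quadratic Taylor polynomial of $f$ at the origin. The coefficients of $q$ and the norm $\|f\|_{H^\nu}$ are bounded by a constant. For $R\le1$, Taylor's theorem and the definition of $\|\cdot\|_*$ give

$$\|(f-q)(R\,\cdot)\|_{H^\nu(B(64))}\le CR^3.$$

Hence $F_R:=(\zeta_{4R}-\zeta_{32R})(f-q)$ satisfies $|F_R|_{\mathcal N}\le CR^{3/2}$. We have

$$f=\sum_{j\ge0}F_{8^{-j}}+\zeta_{32}f+(1-\zeta_{32})q,$$

where the series converges pointwise and in $\mathcal N_0$.

Split $g=\zeta_Rg+(1-\zeta_R)g$. Since $F_R$ vanishes on $B(4R)$, the Cauchy–Schwarz inequality and (2.5) give $|\langle F_R,g\rangle|\le C(T(R)+I(R))$. The same argument, with $R=1$, applies to $\zeta_{32}f$. Finally, $h:=(1-\zeta_{32})q$ is in $C_c^\infty$, so

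$$|\langle h,g\rangle|\le|h|_{\mathcal N}T(1)+\|Lh\|_\infty I(1)\le CV(1).\qquad\square$$

**Proof of Theorem 6:** We may assume that $y\notin X$, and we move a node nearest to $y$ to the origin. Put $t=\rho(y)$. Lemma 1 gives $\|y\|\le Ct$ and $\sigma(0)^2\le Ct$.

Let $g\in\mathcal N_X$ represent evaluation at $y$. By Lemma 7, $\psi_Rg\in\mathcal N_X$. Thus $\langle g,\psi_Rg\rangle=\psi_R(y)P(y)^2$. Also $\|\nabla g(0)\|\le\sigma(0)P(y)$, so (4.3) yields

$$|\psi_Rg|_{\mathcal N}^2\le\frac{\|y\|+\sigma(0)^2/6}{R}\,P(y)^2\le\frac{Ct^4}{R},\qquad R>0. \tag{4.6}$$

Taking $R=\|x\|$, for which $\psi_R(x)=\frac12$, and using (2.3), we find $|g(x)|\le Ct^2\|x\|$ for all $x$. Further, with $\omega(x):=(\zeta_1(x)-\zeta_2(x))/\|x\|$, we have

$$\frac{\zeta_R}{\psi_R}=\zeta_R+\sum_{j\ge0}2^{-j}\,\omega\big(\cdot/(2^jR)\big).$$

Hence (2.4) gives $|\zeta_Rg|_{\mathcal N}\le C|\psi_Rg|_{\mathcal N}$. We conclude that

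$$V(R)\le Ct^2R,\qquad R>0. \tag{4.7}$$

So far (4.1) has not been used. Choose $\eta\le\eta_0/2$ so small that, by part 3 of Lemma 1, every point at distance $r$ from $y$ is within $r$ of a node. Then $\|y\|\le2r$. For $4r\le\|x\|\le r_0/2$ it follows that $r\le\|x-y\|\le\frac32\|x\|\le r_0$, and so $P(x)\le\eta_0\|x\|^{3/2}$. Moreover, $\langle g,\zeta_Rg\rangle=\zeta_R(y)g(y)=0$ for $R\ge2r$. Lemma 8 now gives

$$V(R)\le\tfrac14V(R/8),\qquad16r\le R\le r_0/16. \tag{4.8}$$

We sum $V(R)$ over $R=8^{-j}$, $j\ge0$. By (4.7), the terms with $R<16r$ add up to at most $Ct^2r$. By (4.8), so do the terms with $16r\le R\le r_0/16$. The number of remaining terms is bounded in terms of $r_0$, and by (4.4) each of them is at most $Ct^2r$. Lemma 9 and (2.6) complete the proof. □

### 4.3 Proof of Theorem 4

Adding a constant to $f$ does not affect the algorithm, so we let $\min_{\mathcal D}f=0$. We extend $f$ to a function in $C_c^\nu(\mathbb R^d)$. Let $Z$ be the set of global minimizers, let $M$ be their number, and put

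$$\delta(x):=\operatorname{dist}(x,Z),\qquad\bar\rho:=\max_{z\in Z}\rho(z).$$

Assumption (A) implies $c\delta^2\le f\le C\delta^2$ on $\mathcal D$. Fix $r_0\le1$ such that $B(z,2r_0)\subset\mathcal D$ for all $z\in Z$. Constants may now depend on $f$, $\mathcal D$, $\tau$ and the initial points, but not on the later nodes or on $N$ and $J$.

We say that the nodes are *$r$-graded* if

$$P(x)\le\tfrac13\eta\max\{\delta(x),r\}^{3/2},\qquad x\in\mathcal D. \tag{4.9}$$

This property persists when nodes are added. For $r\le r_0$ it implies $\bar\rho\le Cr$, by Lemma 1.

**Lemma 10** *There are a power of two $r_1\le r_0$ and a number $p_1>0$ with the following property. If the nodes are $r$-graded for some $r\le r_1$, and if $P\le p_1$ on $\mathcal D$, then*

$$|f-s_n|\le\tfrac14f+Cr\bar\rho^{\,2}\le\tfrac14(f+r^2)\qquad\text{on }\mathcal D. \tag{4.10}$$

**Proof:** Let $\delta(y)\le r_1$ and put $r'=\max\{\delta(y),r\}$. If $r'\le\|x-y\|\le r_0$, then $x\in\mathcal D$ and $\max\{\delta(x),r\}\le2\|x-y\|$. Thus (4.1) holds with $r'$ in place of $r$. Theorem 6 and Lemma 1 give

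$$|f(y)-s_n(y)|\le Cr'(\bar\rho+\delta(y))^2\le Cr\bar\rho^{\,2}+Cr_1\delta(y)^2,$$

where we have used $\bar\rho\le Cr$ in the case $\delta(y)>r$. These constants do not depend on $r_1$. We choose $r_1$ so small that the last term is at most $f(y)/4$, and that $Cr\bar\rho^{\,2}\le r^2/4$.

If $\delta(y)>r_1$, then $f(y)\ge cr_1^2$. In this case (2.6) gives $|f(y)-s_n(y)|\le Cp_1\le f(y)/4$, provided that $p_1$ is small enough. □

We call a step with finite margin $\varepsilon$ *accurate* if $|f-s_n|\le\frac14(f+\varepsilon)$ on $\mathcal D$. For such a step $|\min_{\mathcal D}s_n|\le\varepsilon/4$, and hence

$$\tfrac34f+\tfrac12\varepsilon\le s_n-f_n^*\le\tfrac54f+\tfrac32\varepsilon\qquad\text{on }\mathcal D.$$

Thus there is a constant $A\ge1$ such that every accurate step satisfies

$$\frac{P_n(x)}{\delta(x)^2+\varepsilon}\le A\,\frac{P_n(x_{n+1})}{\delta(x_{n+1})^2+\varepsilon},\qquad x\in\mathcal D. \tag{4.11}$$

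The next lemma shows that the second part of a cycle builds the grading.

**Lemma 11** *There is $J_1$ such that, under the hypotheses of Lemma 10, the nodes are $(r/2)$-graded after $J_1$ further steps with margin $r^2$.*

**Proof:** All these steps are accurate, by (4.10). Suppose that the nodes are not $(r/2)$-graded after $J$ of them. Then there is $x\in\mathcal D$ with $\delta(x)<r$ at which $P(x)\ge cr^{3/2}$ held during all $J$ steps. By (4.11), each new point satisfied

$$P_n(x_{n+1})\ge cr^{-1/2}\big(\delta(x_{n+1})^2+r^2\big).$$

Comparison with (4.9) shows that $\delta(x_{n+1})\le Cr$. Lemma 1 gives $\rho(x_{n+1})\le Cr$, and then shows that $x_{n+1}$ is at least $cr$ away from all earlier nodes. So the $J$ new points are $cr$-separated and lie in $M$ balls of radius $Cr$. This bounds $J$ independently of $r$. □

In the third part of a cycle the margin drops abruptly. It is therefore important that the constant in the following lemma does not depend on the previous resolution.

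**Lemma 12** *After $M(d+1)+1$ accurate steps with the same margin $\varepsilon\le r_0^2$, we have $\bar\rho^{\,2}\le C\varepsilon$.*

**Proof:** Among the new points there are $d+2$ that have a common nearest minimizer $z$. Call them $y_1,\dots,y_{d+2}$ in the order of selection, and let $P^{(j)}$ be the power function just before $y_j$ is added. There are numbers $\lambda_i$, not all zero, with $\sum\lambda_i=0$ and $\sum\lambda_iy_i=0$. Put

$$w_i:=\delta(y_i)^2+\varepsilon,\qquad\beta_i:=|\lambda_i|w_i.$$

Choose $j$ to maximize $(2A+1)^j\beta_j$. Then $\beta_j>0$, and

$$A\sum_{i>j}\beta_i\le\tfrac12\beta_j,\qquad\sum_i\beta_i\le C\beta_j.$$

Let $W:=P^{(j)}(y_j)/w_j$. Take $u$ with $|u|_{\mathcal N}=1$ that vanishes at all nodes preceding $y_j$ and satisfies $u(y_j)=P^{(j)}(y_j)$. By (4.11), $|u(y_i)|\le AWw_i$ for $i>j$. Expanding $u$ about $z$ by (2.3), we obtain

$$\tfrac12W\beta_j\le\Big|\sum_i\lambda_iu(y_i)\Big|\le2\sum_i|\lambda_i|\,\delta(y_i)^{3/2}\le2\varepsilon^{-1/4}\sum_i\beta_i.$$

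Hence $W\le C\varepsilon^{-1/4}$. Using (4.11) once more, we find $P^{(j)}(x)\le C\varepsilon^{3/4}$ whenever $\delta(x)\le\varepsilon^{1/2}$. Part 1 of Lemma 1, applied at each minimizer, gives the assertion. □

**Proof of Theorem 4:** Let $J_0=\max\{J_1,M(d+1)+1\}$. By (3.1), we can choose $N_0$ such that $2^{-N_0}\le r_1$ and such that, after the first part of the cycle, the nodes are $r_1$-graded and $P\le p_1$ on $\mathcal D$.

The second part contains, in order, $J$ steps with each of the margins $r_1^2,(r_1/2)^2,\dots,4^{-(N-1)}$. By Lemma 11, the nodes are $2^{-N}$-graded at its end. From then on, Lemma 10 gives

$$|f-s_n|\le\tfrac14f+C2^{-N}\bar\rho^{\,2}\qquad\text{on }\mathcal D. \tag{4.12}$$

Put $\alpha_i:=4^{-N}2^{-iN/2}$, $i=0,\dots,N$. Let $C_2$ be at least the constant of Lemma 12, and so large that $\bar\rho^{\,2}\le C_2\alpha_0$ at the start of the third part. Suppose that $\bar\rho^{\,2}\le C_2\alpha_{i-1}$ before the steps with margin $\alpha_i$. During these steps, the last term of (4.12) is at most $CC_22^{-N/2}\alpha_i$. This is less than $\alpha_i/4$ if $N_0$ is large enough. So the steps are accurate, and Lemma 12 gives $\bar\rho^{\,2}\le C_2\alpha_i$ after them.

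By induction, $\bar\rho^{\,2}\le C_24^{-N}2^{-N^2/2}$ at the end of the cycle. Every global minimizer is within $C\bar\rho$ of a node, and $f\le C\bar\rho^{\,2}$ at that node. After a last increase of $N_0$, the factor $4^{-N}$ absorbs the constants. □

## 5 Consequences for statistical global optimization

The P-algorithm of Kushner and Žilinskas (see [17] and [8, Section 5]) models $f$ by a centred Gaussian process and maximizes the probability of reaching a target. It has the form of Algorithm 2, with the conditional mean in place of $s_n$ and the conditional standard deviation in place of $P_n$. We continue to measure margins from the minimum of the mean.

Consider a stationary covariance $k(x-y)$ whose Fourier transform is continuous and positive, and satisfies

$$\hat k(\xi)=\gamma\|\xi\|^{-d-3}\big(1+O(\|\xi\|^{-2})\big),\qquad\|\xi\|\to\infty, \tag{5.1}$$

for some $\gamma>0$. The main example is the Matérn covariance of smoothness $3/2$, namely $k(x)=(1+\alpha\|x\|)e^{-\alpha\|x\|}$ with fixed $\alpha>0$. Its transform is a multiple of $(\alpha^2+\|\xi\|^2)^{-\ell}$.

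**Theorem 13** *Theorems 4 and 5 hold for the P-algorithm with any such covariance. The constants may also depend on $k$.*

**Proof:** The reproducing kernel space of $k$ is $H^\ell$, with an equivalent norm. On this space $|u|_{\mathcal N}\le C\|u\|_{H^\ell}$. Conversely, let $\omega\in C_c^\infty$ equal $1$ on $\mathcal D$. By the closed graph theorem, $\|\omega u\|_{H^\ell}\le C|u|_{\mathcal N}$ for all $u\in\mathcal N$ that vanish at the initial points. Hence the conditional standard deviation and $P_n$ agree on $\mathcal D$ up to factors that are bounded uniformly in the nodes. Replacing one by the other only changes $\tau$. In particular, (3.1) holds.

Now assume (A), extend $f$ to $C_c^\nu$, and let $m_n=k*\lambda$ be the conditional mean, where $\lambda=\sum_i\lambda_i\delta_{x_i}$ is a sum of point masses. The minimum norm property of $m_n$ gives $\|\lambda\|_{H^{-\ell}}\le C$.

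Let $\omega_1\in C_c^\infty$ equal $1$ on a ball that contains $\mathcal D-\mathcal D$. For a suitable $\gamma'$, the transform of $k_1(x):=\gamma'\omega_1(x)\|x\|^3$ differs from $\gamma\|\xi\|^{-d-3}$ by a function that decreases rapidly at infinity. By (5.1), $(k-k_1)*\lambda$ is therefore bounded in $H^{\ell+2}$.

The moments of $\lambda$ of degree at most one are bounded too. So there is a measure $\lambda'$ on the initial points that has bounded coefficients and the same moments. On $\mathcal D$ we can write $m_n=S_n+h_n$, where

$$S_n:=\gamma'\|\cdot\|^3*(\lambda-\lambda'),\qquad h_n:=\omega\,\big[(k-k_1)*\lambda+k_1*\lambda'\big].$$

We claim that $\|h_n\|_*\le C$. For the first term, the Sobolev embedding bounds the derivatives of order $j$ in $L^\infty$ if $j=3$, and in $L^{d/(j-3)}$ if $3<j\le\nu$. Hölder's inequality then gives the claim. For the second term, use $|D^jk_1(x)|\le C\|x\|^{3-j}$ and $j-3<d/2$.

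The function $S_n$ has the form (2.1), so it is the cubic interpolant to $f-h_n$. Thus, on $\mathcal D$, the error $f-m_n$ is the cubic interpolation error of a function whose $\|\cdot\|_*$-norm and support are bounded uniformly. It therefore obeys (4.2) and the inequality in (2.6), with uniform constants. These are the only properties of the interpolant that are used in Subsection 4.3. The normalization made there amounts to subtracting the same constant from $f$, $m_n$ and the target. □

## 6 Choice of parameters and practical questions

Theorem 5 gives an answer to Gutmann's question about targets. It also shows that the utility function need only be maximized to within a fixed factor. The minimum of $s_n$, however, has to be known to an accuracy comparable with the margin.

As for the basis function, Lemma 9 and (4.7) give $|f-s_Xf|\le C\rho^2$ for the cubic at arbitrary nodes. If the nodes include $0,he_1,\dots,he_d$, where the $e_i$ are the coordinate vectors, then (2.3) and Lemma 1 give $\rho\le Ch$ on $B(2h)$. So the error there is $O(h^2)$, even though all other nodes may be far away. This is what allows the margins to drop abruptly. The other two splines of [8] lack this property.

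**Proposition 14** *Let $\phi(r)=r$ with a constant term, or $\phi(r)=r^2\log r$ with a linear term. There are $f\in C_c^\infty$ and a finite set $Y$ such that the interpolants $s_h$ on $Y\cup\{0,he_1,\dots,he_d\}$ do not satisfy $\max_{B(2h)}|f-s_h|=O(h^2)$ as $h\to0$.*

**Proof:** Let $\kappa=1$ or $\kappa=2$, respectively, and put $e_0=0$. Take a node set $Y$ with $0\notin Y$, and a spline $s$ of the given type with centres in $Y$, such that $s(0)=0$ and $\nabla s(0)\ne0$. Let $f$ vanish near the origin and agree with $s$ on $Y$. Write

$$s_h=v_h+\sum_{i=0}^d\lambda_i\phi(\|\cdot-he_i\|),$$

where $v_h$ contains the polynomial and the terms centred in $Y$. The native semi-norms of the $s_h$ are bounded. Pairing $s_h$ with bump functions at the points of $Y$ shows that the coefficients at these points are bounded. So the second derivatives of $v_h$ are bounded near the origin.

Suppose that $s_h=O(h^2)$ on $B(2h)$. Then $h^\kappa\sum_i\lambda_i\phi(\|\cdot-e_i\|)$ is within $O(h^2)$ of $\Pi_2$ on $B(2)$. These translates are linearly independent modulo $\Pi_2$, so $\lambda_i=O(h^{2-\kappa})$. Hence $v_h=O(h^2|\log h|)$ on $B(2h)$, which implies $\nabla v_h(0)\to0$.

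On the other hand, all coefficients of $s_h$ are now bounded. Any limit of them defines an interpolant to $f$ on $Y\cup\{0\}$, which must be $s$. Thus $\nabla v_h(0)\to\nabla s(0)\ne0$, a contradiction. □

This proposition shows why our proof is confined to the cubic. It is not a lower bound for optimization with the other two splines.

Our results are asymptotic and assume exact arithmetic. The number $J_1$ comes from a packing argument and may grow rapidly with $d$ and with the condition numbers of the Hessians. Further, switching to a Newton-type solver can give a faster local rate than ours. The content of Theorem 5 is that superlinear convergence needs no such switch.

## 7 Conclusions

With one fixed sequence of margins, Gutmann's cubic method converges for all continuous functions, and it has the error bound $e^{-cn^2}$ under assumption (A). The same is true of the P-algorithm with the Matérn covariance of smoothness $3/2$. A rate of this form also occurs for the greedy quasi-Newton methods of Rodomanov and Nesterov [14], which use derivatives to improve a Hessian approximation geometrically. Here the graded nodes play the corresponding role, using function values alone.

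We have not shown that the exponent $n^2$ is best possible. Minimizers on the boundary of $\mathcal D$ are not covered, because (4.1) requires nodes on all sides. It also remains open whether the rate can be attained by targets that are computed from the observed function values, like those in [7, 8].
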